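# Guaranteed Denial-of-Service tolerance of optimal formation control for first-order linear multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much Denial-of-Service (DoS) an optimal formation controller is certain to survive, whatever its cost weights. There are $N$ followers whose tracking errors obey $\dot x_i=ax_i+u_i$ in $\mathbb R^n$, with $a>0$. The controller is any stabilizing linear state-feedback Nash equilibrium for nonnegative quadratic performance indices, and an attack sets all feedback inputs to zero. The guaranteed attack length rate does not depend on the attack frequency. It equals $1/(N+1)$ when $n=1$. For two followers it lies between $1/4$ and $1/3$ in every dimension. For three or more followers it equals $\ln(2n)/(nN)$ up to absolute constant factors. For indices built from local neighborhood errors, the orders in $N$ and in $n$ are shown to be sharp separately.

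**Keywords:** multi-agent system · formation control · DoS attacks · Nash equilibrium · gain margin

## 1 INTRODUCTION

Formation control steers the members of a multi-agent system (MAS) to prescribed positions relative to a leader. In optimal formation control, each follower minimizes its own performance index. The resulting coupled Hamilton–Jacobi–Bellman (HJB) equations describe a feedback Nash equilibrium [1, 2]. Reference [3] solved a related game on transitive graphs and showed that equilibrium controls can involve distant agents even when the costs are local.

Networked controllers are exposed to DoS attacks. Reference [4] gave conditions on attack frequency and duration that preserve stability, and [5] relaxed them by placing a predictor at the actuator. Zhang and Yang [1] considered optimal formation control with zero input during attacks, and stated sufficient bounds on the attack frequency and length rate. Their bounds involve Lyapunov constants of the particular design. This raises a question: *what attack length rate is guaranteed by optimality itself?*

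For a single decision maker, the corresponding question about gain margins is classical. An optimal regulator survives the loss of any fraction below one half of its gain [6, 7]. No such guarantee holds for LQG control [8], but it extends to dynamically decoupled decentralized regulators with a common cost [9]. Reference [10] obtained margins for minmax strategies in graphical games. For Nash equilibria, [11] established Kalman's frequency inequality for each player separately. That inequality protects one player's loop while all the others work normally, and such margins can be misleading under simultaneous perturbations [12]. The attack in [1] opens all loops together. We know of no earlier weight-independent margin for a Nash equilibrium in this situation.

This paper answers the question for linear followers with drift $aI_n$ and an invertible input matrix, a class that contains the linear part of the example in [1]. Its contributions are the following.

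1. For general quadratic indices, the guaranteed rate $\rho(N,n)$ is determined up to absolute constants for all $N$ and $n$:
$$
\rho(N,1)=\frac1{N+1},\qquad \frac14\le\rho(2,n)\le\frac13,\qquad
\frac{\ln 2n}{3nN}\le\rho(N,n)\le\frac{20\ln 2n}{nN}\quad(N\ge3).
$$
The classical case is $\rho(1,n)=1/2$. In contrast to [11], these bounds concern the failure of all players at once.
2. A positive guarantee independent of $n$ exists exactly when $N\le2$. This holds both for general indices and for the neighborhood indices of [1].
3. For neighborhood indices, the guaranteed rate has order $1/N$ for each fixed $n$, and order $\ln(2n)/n$ for each fixed $N\ge3$.

Section 2 sets out the model. Section 3 proves the guarantees, and Section 4 constructs equilibria that match them. Section 5 gives an example, and Section 6 concludes.

## 2 PROBLEM STATEMENT AND PRELIMINARIES

### 2.1 Graph theory

The followers form a graph with adjacency entries $a_{ij}\in\{0,1\}$ and neighbor sets $\mathcal N_i$. Follower $i$ is linked to the leader with weight $b_i\ge0$, and every follower is reachable from the leader. Put $h_{ii}=b_i+\sum_{j\ne i}a_{ij}$, and $h_{ij}=-a_{ij}$ for $j\ne i$.

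### 2.2 Problem formulation

Let $x_i\in\mathbb R^n$ be the deviation of follower $i$ from its assigned position. We assume that
$$
\dot x_i=ax_i+u_i,\qquad a>0,\quad i=1,\dots,N. \tag{1}
$$
An invertible input matrix can be absorbed into $u_i$. Any feedforward needed to sustain the assigned motion is assumed to be generated at the actuator and unaffected by attacks.

With $x=(x_1,\dots,x_N)$, follower $i$ minimizes
$$
J_i=\int_0^\infty\Big(x^\top Q_ix+\sum_{j}u_j^\top R_{ij}u_j\Big)dt,\qquad Q_i\ge0,\quad R_{ii}>0,\quad R_{ij}\ge0. \tag{2}
$$
The local neighborhood error is $e_i=\sum_jh_{ij}x_j$. We call (2) a *neighborhood index* if $x^\top Q_ix=e_i^\top Q_{ii}e_i$ with $Q_{ii}>0$, and $R_{ij}=0$ for $j\notin\mathcal N_i\cup\{i\}$. These are the indices of [1].

Let $E_i$ be the $i$th block column of $I_{nN}$. For policies $u_i=-K_ix$, put $K=\sum_iE_iK_i$ and $M=K-aI$. The closed loop is then $\dot x=-Mx$.

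**Definition 1.** The gain $K$ is an *equilibrium* if $-M$ is Hurwitz and there are symmetric matrices $P_i$ such that
$$
R_{ii}K_i=E_i^\top P_i,\qquad P_iM+M^\top P_i=Q_i+\sum_jK_j^\top R_{ij}K_j. \tag{3}
$$

These are the coupled HJB equations for $V_i=x^\top P_ix$. They characterize stabilizing linear feedback Nash equilibria [11, Theorem 1]. Policies may use the full state. Stabilizing solutions in which $V_i$ is a quadratic function of $e_i$ alone are a special case.

Throughout, we write
$$
S_i=E_iR_{ii}^{-1}E_i^\top,\quad F_i=S_iP_i,\quad G(s)=(sI+M)^{-1},\quad G_{ii}=E_i^\top GE_i,\quad M_{ii}=E_i^\top ME_i.
$$
The smallest real part of an eigenvalue of $M$ is denoted by $m$. Every equilibrium satisfies
$$
P_i\ge0,\qquad P_iM+M^\top P_i\ge P_iS_iP_i,\qquad \sum_iF_i=K=M+aI. \tag{4}
$$

### 2.3 DoS attack model

An attack is a measurable set of times at which all $u_i$ are zero. Let $\Omega(t)$ be its intersection with $[0,t]$. No bound is placed on the attack frequency.

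**Definition 2.** The gain $K$ *tolerates the length rate* $T\in[0,1]$ if every solution converges exponentially to zero under every attack with $\limsup_{t\to\infty}|\Omega(t)|/t\le T$.

**Lemma 1.** *An equilibrium tolerates $T$ if and only if $T<T^*:=m/(m+a)$.*

*Proof.* The two system matrices $aI$ and $aI-K$ commute, so
$$
x(t)=\exp\big(atI-(t-|\Omega(t)|)K\big)x(0).
$$
The smallest real part of an eigenvalue of $K$ is $m+a$. Hence all solutions decay exponentially if $(1-T)(m+a)>a$. Otherwise, a periodic attack occupying the fraction $T$ of each period prevents convergence, whatever the period. ∎

**Definition 3.** The *guaranteed rate* $\rho(N,n)$ is the infimum of $T^*$ over all indices (2) and all their equilibria. The infimum over all graphs, neighborhood indices and their equilibria is $\rho_{\rm loc}(N,n)$.

Clearly $\rho\le\rho_{\rm loc}$. Rescaling time shows that neither depends on $a$.

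**Remark 1.** For $c>0$, the matrix $aI-cK$ is Hurwitz exactly when $c>1-T^*$. Thus $T^*$ is also the fraction of gain that all players can lose together.

**Remark 2.** Sufficiently accurate event triggering preserves any rate $T<T^*$. Choose $a/(1-T)<c<c'<m+a$ and an inner product in which $\langle Kx,x\rangle\ge c'\|x\|^2$. Suppose that a relative-error trigger [13] keeps $\|u+Kx\|\le(c'-c)\|x\|$ outside attacks. Then $\|x(t)\|\le\exp\big(at-c(t-|\Omega(t)|)\big)\|x(0)\|$.

## 3 Guaranteed Attack Length Rates

This section bounds $m$ from below using only (4).

### 3.1 Stability analysis

The players have different Lyapunov matrices $P_i$. We therefore derive conclusions that do not depend on coordinates and can be combined across players.

**Lemma 2.** *For every equilibrium, every $i$, and every $s$ with $\operatorname{Re}s=0$:*

*(a) $|\operatorname{tr}G_{ii}(s)|\le n/a$;*

*(b) $|\operatorname{tr}(F_iG(s)^2)|\le2\operatorname{Re}\operatorname{tr}G(s)$;*

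*(c) if $\operatorname{Re}\tau\ge-1/2$, all eigenvalues of $M+\tau F_i$ have nonnegative real part.*

*Proof.* Write $P,S,F,R$ for $P_i,S_i,F_i,R_{ii}$. By (4),
$$
P(sI+M)+(sI+M)^*P\ge K_i^\top RK_i .
$$
Multiply on the right by $GE_i$ and on the left by its adjoint. With $\Phi=K_iGE_i=I-(s-a)G_{ii}$, this gives $\Phi^*R+R\Phi\ge\Phi^*R\Phi$. Equivalently,
$$
|s-a|^2\,G_{ii}^*RG_{ii}\le R.
$$
Every eigenvalue of $G_{ii}$ therefore has modulus at most $1/a$, which proves (a).

For (b) and (c), first suppose that $P>0$, and write $\tilde X=P^{1/2}XP^{-1/2}$. Then
$$
\tilde M+\tilde M^\top\ge\tilde F=P^{1/2}SP^{1/2}\ge0.
$$
So $\tilde M+\tau\tilde F$ has positive semidefinite Hermitian part, which proves (c). The same inequality shows that $\tilde G^*\tilde F\tilde G$ and $\tilde G\tilde F\tilde G^*$ are both at most $\tilde G+\tilde G^*$. The Cauchy–Schwarz inequality for the Frobenius norm gives
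$$
|\operatorname{tr}(FG^2)|\le\|\tilde F^{1/2}\tilde G\|_{\rm F}\,\|\tilde G\tilde F^{1/2}\|_{\rm F}\le2\operatorname{Re}\operatorname{tr}G.
$$

If $P$ is singular, let $W>0$ solve $WM+M^\top W=I$. Put $P_\varepsilon=P+\varepsilon W$, $\delta=\varepsilon\|WSW\|$ and $S_\varepsilon=S/(1+\delta)$. Young's inequality yields
$$
P_\varepsilon S_\varepsilon P_\varepsilon\le PSP+\delta^{-1}\varepsilon^2WSW\le PSP+\varepsilon I\le P_\varepsilon M+M^\top P_\varepsilon.
$$
Hence (b) and (c) hold with $S_\varepsilon P_\varepsilon$ in place of $F$. Let $\varepsilon\to0$. ∎

Parts (a) and (c) are forms of the known one-player margins [6, 7, 11]. Part (b) is a trace analogue of Bernstein's inequality for rational functions [14]. Its constant does not involve $n$, and this produces the logarithm in the next theorem.

**Theorem 1.** *Every equilibrium of (1)–(2) satisfies*
$$
m\ge\frac{a}{nN}\max\Big\{1,\frac{\ln 2n}{\mathrm e}\Big\}.
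$$
*In particular, it tolerates every length rate below $1/(nN+1)$.*

*Proof.* Let $\lambda_k$ be the eigenvalues of $M$, and put
$$
g(s)=\operatorname{tr}G(s)=\sum_k\frac1{s+\lambda_k}.
$$
Every term has positive real part when $\operatorname{Re}s>-m$. Choose $s_0$ on the imaginary axis such that $s_0+\lambda_k=m$ for some $k$. By Lemma 2(a),
$$
1/m\le\operatorname{Re}g(s_0)\le|g(s_0)|\le nN/a. \tag{5}
$$
This proves $m\ge a/(nN)$ and settles the case $n=1$.

Now let $n\ge2$. Since $KG^2=G-(s-a)G^2$ and $g'=-\operatorname{tr}G^2$, summing Lemma 2(b) over $i$ gives
$$
|g+(s-a)g'|\le2N\operatorname{Re}g\qquad(\operatorname{Re}s=0).
$$
Thus $\psi=g'/g$ satisfies $|\psi|\le(2N+1)/a$ on the imaginary axis.

Put $\delta=a/(\mathrm e\,nN)$ and $\ell=m-\delta>0$. For $\operatorname{Re}s\ge-\ell$,
$$
\operatorname{Re}g(s)\ge\delta\sum_k|s+\lambda_k|^{-2}\ge\delta|g'(s)|.
$$
So $\psi$ is holomorphic there and $|\psi|\le1/\delta$. Set
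$$
q=\frac{(2N+1)\delta}a\le\frac3{\mathrm e\,n}<1.
$$
Hadamard's three-lines theorem gives $|\psi(s_0-\ell+t)|\le\delta^{-1}q^{t/\ell}$ for $0\le t\le\ell$.

On the other hand, $\operatorname{Re}g(s_0-\ell)\ge1/\delta\ge\mathrm e\,|g(s_0)|$ by (5). Therefore
$$
1\le\ln\frac{|g(s_0-\ell)|}{|g(s_0)|}\le\int_0^\ell\frac{q^{t/\ell}}\delta\,dt\le\frac{\ell}{\delta\ln(1/q)}.
$$
It follows that $m=\delta+\ell\ge\delta\ln(\mathrm e^2n/3)\ge\delta\ln2n$. ∎

**Remark 3.** Locating the poles of a sum such as $g$ from bounds on a line is the subject of the problems of Gorin and Gelfond [15]. Here the game supplies bounds on both $g$ and $g'/g$.

### 3.2 Two followers

For $N=1$, Lemma 2(c) with $\tau=-1/2$ gives $m\ge a$, so $T^*\ge1/2$. Two followers also have a guarantee independent of $n$. The proof uses Vesentini's theorem [16]: the logarithm of the spectral radius of a holomorphic matrix function is subharmonic.

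**Theorem 2.** *If $N=2$, every equilibrium of (1)–(2) satisfies $m\ge a/3$. Hence $\rho(2,n)\ge1/4$ for all $n$.*

*Proof.* On the strip $|\operatorname{Re}\theta|\le\pi/6$, define
$$
H(\theta)=\sqrt3\cos\theta\,\Big(M-\frac a3I\Big)+\sin\theta\,(F_1-F_2).
$$
Substituting $F_2=M+aI-F_1$ gives
$$
H(\theta)=2\cos\Big(\theta+\frac\pi6\Big)M+2\sin\theta\,F_1-\frac{2a}{\sqrt3}\sin\Big(\theta+\frac\pi6\Big)I.
$$
At $\theta=-\pi/6+\mathrm it$ this becomes
$$
2\cosh t\,(M+\tau F_1)-\frac{2a\,\mathrm i}{\sqrt3}\sinh t\;I,\qquad \tau=\frac{\sin\theta}{\cosh t},\quad\operatorname{Re}\tau=-\frac12.
$$
By Lemma 2(c), its eigenvalues have nonnegative real part. Exchanging the players gives the same conclusion on $\operatorname{Re}\theta=\pi/6$.

Let $v(\theta)$ be the largest real part of an eigenvalue of $-H(\theta)$. It is the logarithm of the spectral radius of $\exp(-H(\theta))$, so it is subharmonic. It is continuous, nonpositive on the boundary of the strip, and $O(\exp|\operatorname{Im}\theta|)$.

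In the strip, $\operatorname{Re}\cos2\theta\ge\frac12\cosh(2\operatorname{Im}\theta)$. For each $\varepsilon>0$, the function $v-\varepsilon\operatorname{Re}\cos2\theta$ therefore tends to $-\infty$ at both ends. The maximum principle gives $v(0)\le\varepsilon$. Hence $v(0)=\sqrt3\,(a/3-m)\le0$. ∎

## 4 Worst-Case Solutions of Coupled HJB Equations

This section first chooses a slowly decaying closed loop and then finds indices for which it is an equilibrium.

### 4.1 General quadratic indices

We use the strict Kalman–Yakubovich–Popov (KYP) lemma [17]. Let $A$, $B$ and $\Theta=\Theta^\top$ be real, and let $A$ have no eigenvalue on the imaginary axis. Suppose that
$$
\begin{pmatrix}(\mathrm i\omega I-A)^{-1}B\\ I\end{pmatrix}^{*}\Theta\begin{pmatrix}(\mathrm i\omega I-A)^{-1}B\\ I\end{pmatrix}>0\qquad\text{for all }\omega\in\mathbb R\cup\{\infty\}.
$$
Then there is a symmetric $Z$ with
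$$
\Theta+\begin{pmatrix}A^\top Z+ZA&ZB\\ B^\top Z&0\end{pmatrix}>0.
$$
Controllability is not required. The next lemma is a strict version of the inverse optimality criteria of [6, 11].

**Lemma 3.** *Let $-M$ be Hurwitz, put $K_i=E_i^\top(M+aI)$, and fix $i$. Suppose that $R>0$ and $a'>a$, that $RM_{ii}$ is symmetric, and that on the imaginary axis $G_{ii}(s)$ is invertible with*
$$
(|s|^2+a'^2)\,G_{ii}(s)^*RG_{ii}(s)\le R. \tag{6}
$$
*Then there is a symmetric $P_i$ such that*
$$
E_i^\top P_i=RK_i,\qquad Q_i:=P_iM+M^\top P_i-K_i^\top RK_i>0. \tag{7}
$$

*Proof.* Since $RM_{ii}$ is symmetric, some symmetric $P_0$ satisfies $E_i^\top P_0=RK_i$. Put $\Theta=P_0M+M^\top P_0-K_i^\top RK_i$. Order the coordinates as $x=(y,v)$ with $v=x_i$, and take $A=-M_{yy}$ and $B=-M_{yv}$. The identity $\det G_{ii}=\det(sI-A)/\det(sI+M)$ shows that $A$ has no eigenvalue on the imaginary axis.

Let $\operatorname{Re}s=0$ and $y=(sI-A)^{-1}Bv$. Then $(sI+M)x=E_if$ for some $f$, with $v=G_{ii}f$ and $f-K_ix=(s-a)v$. Writing $\|v\|_R^2=v^*Rv$, we obtain
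$$
x^*\Theta x=2\operatorname{Re}\big[(K_ix)^*Rf\big]-\|K_ix\|_R^2=\|f\|_R^2-|s-a|^2\|v\|_R^2\ge(a'^2-a^2)\|v\|_R^2.
$$
This bound persists as $|s|\to\infty$. The KYP lemma provides $Z$, and $P_i=P_0-\operatorname{diag}(Z,0)$ satisfies (7). ∎

If (7) holds for every $i$, each with its own $R=R_{ii}$, then $K$ is an equilibrium for weights satisfying
$$
Q_i>0,\qquad R_{ij}=0\quad(j\ne i). \tag{8}
$$

**Theorem 3.** *For all $N$ and $n$, $\rho(N,n)\le1/(N+1)$, even when the infimum is restricted to weights (8). Consequently $\rho(N,1)=1/(N+1)$ and $\rho(1,n)=1/2$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\{x_1=\dots=x_N\}$. Fix $m>a/N$ and $a'\in(a,Nm)$. Take $M=m\Pi+\mu(I-\Pi)$ with $\mu>m$. Then
$$
G_{ii}(s)=\frac{s+z}{(s+m)(s+\mu)}\,I,\qquad z=\frac{\mu+(N-1)m}{N}.
$$
Comparing coefficients of $|s|^2$ shows that (6) holds with $R=I$ provided that
$$
m^2+\mu^2\ge z^2+a'^2,\qquad m\mu\ge za'.
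$$
For $N\ge2$, both conditions hold for large $\mu$ because $z/\mu\to1/N$. For $N=1$, they hold because $z=\mu$ and $m>a'$. Apply Lemma 3 and let $m$ decrease to $a/N$. The matching lower bounds were proved in Section 3. ∎

The next construction uses the familiar sensitivity of a Jordan block to a small corner entry [18]. Three followers can share such a block so that two of them do not see the corner entry in $G_{ii}$, while the third sees only a small perturbation.

**Theorem 4.** *For all $N\ge3$ and $n\ge1$,*
$$
\frac{\ln2n}{3nN}\le\rho(N,n)\le\frac{20\ln2n}{nN}.
$$
*The upper bound holds even when the infimum is restricted to weights (8).*

*Proof.* Theorem 1 gives $\rho\ge\ln(2n)/(\mathrm e\,nN+\ln2n)$. Since $\ln2n\le n\ln2\le nN/4$, the lower bound follows. For $n=1$, the upper bound follows from Theorem 3. Assume now that $n\ge2$.

*Step 1: the closed loop.* Put
$$
p=\lfloor N/3\rfloor,\qquad d=np,\qquad\mu=2a,\qquad\gamma=\frac1{3n+1}.
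$$
Form $p$ triples of followers with states $\xi_\ell,\eta_\ell,\zeta_\ell\in\mathbb R^n$, where $\ell$ is taken modulo $p$. Any remaining follower obeys $\dot x_i=-\mu x_i$. Define three $n\times n$ matrices:

- $\Lambda$ is lower bidiagonal, with diagonal $\mu+\varepsilon,\dots,\mu+n\varepsilon$ and subdiagonal entries $-\mu$.
- $\Delta$ has the entry $\mu\gamma^{1/p}$ in position $(1,n)$ and zeros elsewhere.
- $D=\mu I$ if $p\ge2$, and $D=\mu I+\Delta$ if $p=1$.

In the coordinates $v_\ell=\xi_\ell+\zeta_\ell$, $\eta_\ell$ and $\delta_\ell=\xi_\ell-\eta_\ell$, define $\dot x=-Mx$ by
$$
\dot v_\ell=-\Lambda v_\ell+\Delta v_{\ell-1},\qquad
\dot\eta_\ell=-\Lambda\eta_\ell+\Delta v_{\ell-1},\qquad
\dot\delta_\ell=-D\delta_\ell. \tag{9}
$$
In the original coordinates, this gives
$$
\dot\xi_\ell=-D\xi_\ell+(D-\Lambda)\eta_\ell+\Delta(\xi_{\ell-1}+\zeta_{\ell-1}),\qquad
\dot\zeta_\ell=-\Lambda\zeta_\ell+(D-\Lambda)(\xi_\ell-\eta_\ell).
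$$
Thus, for every $\varepsilon$, the $\xi$-followers have $M_{ii}=\mu I$. The $\eta$- and $\zeta$-followers have $M_{ii}=\Lambda$.

At $\varepsilon=0$, the components of $v$ form a directed ring of $d$ filters $w(s)=\mu/(s+\mu)$, with loop gain $\gamma w^d$. Its poles solve $(s+\mu)^d=\gamma\mu^d$. All other poles of (9) equal $-\mu$. Hence
$$
0<m=2a\big(1-\gamma^{1/d}\big)\le\frac{2a\ln(3n+1)}{np}\le\frac{20a\ln2n}{nN}, \tag{10}
$$
where we used $p\ge N/5$ and $3n+1\le4n^2$. In particular, $-M$ is Hurwitz for all small $\varepsilon$.

*Step 2: the $\eta$- and $\zeta$-followers.* The block $G_{ii}$ is the transfer function from an input added to $\dot x_i$ to the output $x_i$. An input added to $\dot\eta_\ell$ leaves all the $v$ variables at zero. An input added to $\dot\zeta_\ell$ leaves all the $\delta$ variables at zero. In both cases $G_{ii}=(sI+\Lambda)^{-1}$.

For $\varepsilon>0$, the eigenvalues of $\Lambda$ are distinct, so $\Lambda=X^{-1}\operatorname{diag}(\mu+k\varepsilon)X$ with $X$ real. For small $\varepsilon>0$, Lemma 3 then applies with $R=X^\top X$ and $a'=\mu$. It applies to the followers outside the triples with $R=I$.

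*Step 3: the $\xi$-followers.* First take $\varepsilon=0$. An input $f$ added to $\dot\xi_\ell$ enters the equations of $v_\ell$ and $\delta_\ell$. Therefore
$$
\xi_\ell=\delta_\ell+\eta_\ell=(sI+D)^{-1}f+\big[v_\ell-(sI+\Lambda)^{-1}f\big].
$$
The bracket collects the paths that leave block $\ell$ and return to it around the ring. On the imaginary axis, where $|w|\le1$, this gives
$$
\mu(G_{ii})_{kl}=\mu\big((sI+D)^{-1}\big)_{kl}+\sum_{r\ge1}\gamma^rw^{rd+k-l+1}.
$$
Every exponent of $w$ in the sum is at least $3$, except when $p=r=1$ and $(k,l)=(1,n)$. That exceptional term is $\gamma w^2$. It cancels, because for $p=1$ we have $\Delta^2=0$ and hence $\mu(sI+D)^{-1}=wI-w^2\Delta/\mu$.

Each entry of $\mu G_{ii}-wI$ therefore has modulus at most $\gamma|w|^3/(1-\gamma)=|w|^3/(3n)$. It follows that
$$
\|\mu G_{ii}-wI\|\le|w|^3/3.
$$
So $G_{ii}$ is invertible, and
$$
\|G_{ii}\|^{-2}\ge\frac{\mu^2}{|w|^2}\Big(1-\frac23|w|^2\Big)=|s|^2+\frac43a^2.
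$$
Lemma 3 gives (7) with $R=I$.

For small $\varepsilon>0$, replace the $i$th block row and column of $P_i$ by the new $K_i$ and $K_i^\top$. This is consistent because $M_{ii}=\mu I$ is unchanged. The strict inequality in (7) survives by continuity.

Thus (9) is an equilibrium for every small $\varepsilon>0$. Since $T^*\le m/a$, letting $\varepsilon\to0$ and using (10) completes the proof. ∎

### 4.2 Neighborhood indices

The guarantees of Section 3 apply directly to neighborhood indices. The next two theorems show that these indices suffer the same loss in $n$ and in $N$.

**Theorem 5.** *If $n\ge N\ge2$, then $\rho_{\rm loc}(N,n)\le1/(N+1)$. If $n\ge N\ge3$, then also*
$$
\rho_{\rm loc}(N,n)\le\frac{40\ln2n}{n}.
$$
*Both bounds hold already on the complete graph with $b_i=1$ and $R_{ij}=0$ for $j\neq i$.*

*Proof.* Put $k=\lfloor n/N\rfloor$, so that $kN\ge n/2$. Take an equilibrium in dimension $k$ with weights (8) and matrices $M,K,P_i,S_i$. We construct a neighborhood equilibrium in dimension $n$ whose matrix $\hat M$ has spectrum arbitrarily close to that of $M$ together with $a$. Theorems 3 and 4 then give the result.

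*Step 1: a generic choice.* On $N$-tuples of matrices with $kN$ rows, consider the linear map
$$
\mathcal L:(U_i)_i\longmapsto\Big(K^\top U_i+P_i\sum_{j\ne i}S_jU_j\Big)_i,\qquad K=\sum_jS_jP_j.
$$
Its determinant is a polynomial in the symmetric matrices $P_1,\dots,P_N$. This polynomial is nonzero, since $\mathcal L$ is the identity when $P_i=E_iR_{ii}E_i^\top$.

A small change of the $P_i$, with $K$ and $Q_i$ redefined by (3), preserves stability and (8). We may therefore assume that $\mathcal L$ is invertible.

*Step 2: the indices.* Split $\mathbb R^n$ into $N$ slots of dimension $k$ and a remainder. Let $y_i$ be the $i$th slot of $x_i$, and let $z_i$ collect its other coordinates.

The $j$th slot of $e_i$ equals $h_{ij}y_j$ plus a linear function of $z$, and $h_{ij}\ne0$ on the complete graph. The remainder of $e_i$ depends only on $z$, and we give it unit weight. Hence there are fixed matrices $L_i,C_i$ such that, for every $Q_i>0$, some $Q_{ii}>0$ satisfies
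$$
e_i^\top Q_{ii}e_i=(y+L_iz)^\top Q_i(y+L_iz)+z^\top C_iz=:x^\top\hat Q_ix.
$$
Give follower $i$ the control weight $R_{ii}$ on its $y_i$ coordinates and $\varepsilon^{-1}I$ on its $z_i$ coordinates.

*Step 3: the HJB equations.* Let $\Pi_i$ be the coordinate projector onto $z_i$, and extend $S_i$ by zeros. The new game has $\hat S_i=S_i+\varepsilon\Pi_i$. In the coordinates $(y,z)$, we seek
$$
\hat P_i=W_i+\frac{2a}\varepsilon\Pi_i,\qquad W_i=\begin{pmatrix}P_i&U_i\\U_i^\top&Z_i\end{pmatrix},
$$
with $P_i$ held fixed. Then
$$
\hat M=\sum_j(\hat S_jW_j+2a\Pi_j)-aI,\qquad\Pi_i\hat M=a\Pi_i+\varepsilon\Pi_iW_i.
$$
The terms $4a^2\varepsilon^{-1}\Pi_i+2a(\Pi_iW_i+W_i\Pi_i)$ occur on both sides of the second equation in (3). Cancelling them leaves
$$
W_i\hat M+\hat M^\top W_i-W_i\hat S_iW_i=\hat Q_i. \tag{11}
$$
This system is polynomial in $\varepsilon$ and in the unknowns $(Q_i,U_i,Z_i)$.

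At $\varepsilon=0$, put $Y=\sum_jS_jU_j$. Then $\hat M=\begin{pmatrix}M&Y\\0&aI\end{pmatrix}$, and (11) reads
$$
\begin{aligned}
Q_i&=P_iM+M^\top P_i-P_iS_iP_i,\\
\mathcal L(U)_i&=Q_iL_i,\\
2aZ_i&=L_i^\top Q_iL_i+C_i+U_i^\top S_iU_i-U_i^\top Y-Y^\top U_i.
\end{aligned}
$$
These equations determine $Q$, $U$ and $Z$ in turn. Their Jacobian is block triangular with invertible diagonal blocks.

The implicit function theorem now solves (11) for small $\varepsilon>0$. By continuity, $Q_i>0$, the matrix $-\hat M$ is Hurwitz, and $\hat M$ has the required spectrum. ∎

**Theorem 6.** *For all $N$ and $n$, $\rho_{\rm loc}(N,n)\le5/N$. This holds even when all the weights $Q_{ii}$ and $R_{ij}$ are multiples of $I_n$.*

*Proof.* The bound is trivial for $N\le5$. It suffices to obtain $T^*=5/(N+5)$ for $a=n=1$ and even $N\ge6$. For odd $N$, add an isolated follower linked to the leader and using its own optimal regulator. For general $n$, repeat the example in each coordinate.

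Pair the followers, and let $i'$ be the only neighbor of $i$. Take $b_i=b$ and the running cost $qe_i^2+u_i^2+ru_{i'}^2$, where $b,q,r>0$ are to be chosen. As in [3], symmetry reduces the HJB equations to scalar equations.

Let $\Pi_0$ be the orthogonal projector onto constant vectors. Let $\Pi_1$ project onto vectors with $x_i=x_{i'}$ and zero sum, and let $\Pi_2$ project onto vectors with $x_i=-x_{i'}$. Their diagonal entries are $\nu_0=1/N$, $\nu_1=1/2-1/N$ and $\nu_2=1/2$. Put
$$
M=\sum_km_k\Pi_k,\qquad(\theta_0,\theta_1,\theta_2)=(1,1,-1),\qquad\lambda_k=1+b-\theta_k,
$$
with $m_k>0$. The second equation in (3) is solved by
$$
P_i=\sum_{k,l}\frac{q\lambda_k\lambda_l+(1+r\theta_k\theta_l)(m_k+1)(m_l+1)}{m_k+m_l}\,\Pi_kE_iE_i^\top\Pi_l.
$$
Since $\sum_l\nu_l=1$ and $\sum_l\nu_l\theta_l=0$, the first equation in (3) becomes
$$
(m_k^2-1)\sum_l\frac{\nu_l(1+r\theta_k\theta_l)}{m_k+m_l}=q\lambda_k\sum_l\frac{\nu_l\lambda_l}{m_k+m_l},\qquad k=0,1,2. \tag{12}
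$$

Choose $m_0=5/N$ and $m_2=2$, and define
$$
t_k=2(m_k+2)\Big(\frac{\nu_0}{m_k+m_0}+\frac{\nu_1}{m_k+m_1}\Big).
$$
As $m_1\to\infty$,
$$
(t_0,t_1,t_2)\to\Big(\frac25+\frac1N,\ \frac12+\frac1N,\ \frac8{2N+5}\Big).
$$
Fix $m_1>1$ so large that $0<t_0<t_1<3/4$ and $t_2<3/4$.

Introduce $\kappa=\frac{r-1}{r+1}$, $\beta=\frac b{b+2}$ and $\sigma=\frac{qb(b+2)}{1+r}$. Then (12) is equivalent to
$$
\kappa=t_0+\sigma\frac{1+\beta t_0}{1-m_0^2}=t_1-\sigma\frac{1+\beta t_1}{m_1^2-1},\qquad
3\beta(1-\kappa t_2)-\sigma(1+\beta t_2)=0.
$$
For each $\beta\in[0,1]$, the first two equalities determine $\sigma\in(0,3/4)$ and $\kappa\in(t_0,t_1)$, continuously in $\beta$. The left side of the last equation is negative at $\beta=0$. At $\beta=1$ it exceeds $3\cdot\frac7{16}-\frac34\cdot\frac74=0$.

There is therefore a root $\beta\in(0,1)$, and it gives $b,q,r>0$. The resulting equilibrium has $m=5/N$, so $T^*=5/(N+5)$. ∎

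**Remark 4.** These are worst-case constructions. Theorem 5 uses widely spread control weights. Theorem 6 uses $r>1$ and feedback between followers that are not neighbors. The same games may have other, more tolerant equilibria.

## 5 Numerical Example

The following values are obtained in closed form. Take five planar followers with $a=1$, and let $\bar x$ be the mean of the $x_i$. Consider the indices
$$
J_i=\int_0^\infty\Big(25\big\|x_i-\tfrac54\bar x\big\|^2+\|u_i\|^2\Big)dt,
$$
which have the general form (2). Direct substitution verifies the equilibrium
$$
V_i=\tfrac{25}4\big(\|\bar x\|^2+\|x_i-\bar x\|^2\big),\qquad u_i=-\tfrac54\bar x-5(x_i-\bar x).
$$
The table compares it with the regulator that minimizes $\sum_iJ_i$. The last column uses the attack intervals $[0.1,2]$, $[4,6]$ and $[8,9]$ of [1], repeated with period $10$.

| Controller | $m$ | $T^*$ | Factor multiplying $\bar x$ per period |
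|---|---|---|---|
| Nash equilibrium | $1/4$ | $1/5$ | $\approx37.5$ |
| Cooperative regulator | $\sqrt{41}/4$ | $\approx0.62$ | $\approx0.038$ |

The effect of dimension can be read from (10). For $n=1000$, three followers have an equilibrium with $T^*<0.016$, whereas every equilibrium of two followers has $T^*\ge0.25$.

## 6 Conclusion

For the MAS (1) with quadratic indices, every stabilizing linear feedback Nash equilibrium tolerates a positive DoS length rate that depends only on $N$ and $n$. For general indices, the guaranteed rate is exactly $1/(N+1)$ for scalar followers, lies in $[1/4,1/3]$ for two followers, and has order $\ln(2n)/(nN)$ for three or more. For neighborhood indices, the orders in $N$ and in $n$ are sharp separately.

The joint order of $\rho_{\rm loc}(N,n)$ and the exact value of $\rho(2,n)$ for $n\ge2$ are not determined here. General drift matrices and the nonlinear terms of [1] are also outside these results.
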